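\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\eref}[1]{Eq.~\ref{#1}}
\newcommand{\sref}[1]{Section~\ref{#1}}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lref}[1]{Lemma~\ref{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eh}{\hat{\mathbf{e}}}
\newcommand{\Op}{O_\prec}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}
\title{Exact Agreement between Adjacency and Modularity Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jiang and Meyer expanded the leading eigenvector of the modularity matrix in the eigenvectors of the adjacency matrix, proposed keeping the $k$ largest terms, and proved that the two matrices give the same clustering after normalization. This paper obtains an equivalence without normalization. For almost every graph, two terms reproduce the modularity partition at every vertex. In the random graph $G(n,p)$ with $n^{-1/2}\le p\le 1/2$, two terms have relative error $n^{-4/3+o(1)}/p$, and exact agreement has its threshold at $p=n^{-1/3+o(1)}$. For one term we find the limit law of the number of misplaced vertices; one term succeeds on a fraction of all graphs that tends to $0.747\ldots$. We also bound the $k$-term error for every graph with a positive modularity eigenvalue, with the optimal rate $k^{-1/2}$.
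\end{abstract}

\section{Introduction}\label{sec1}
Spectral methods partition a graph by computing an eigenvector and grouping the vertices according to the signs of its entries. The idea goes back to Fiedler \cite{fiedler}, who uses the graph Laplacian. Newman \cite{newman} uses the leading eigenvector of the modularity matrix, and the second eigenvector of the adjacency matrix is another common choice. The last two matrices differ by a matrix of rank one, so it is natural to ask when they split a graph in the same way.

For the normalized matrices the answer is known. Following Bolla \cite{bolla} and Yu and Ding \cite{yuding}, Jiang and Meyer \cite{jm} prove that in nontrivial cases the two clusterings coincide. For the unnormalized matrices they use the rank-one theory of \cite{bns} to expand the leading modularity eigenvector in the adjacency eigenvectors, and they approximate it by the $k$ largest terms. Their error formula is the norm of the omitted terms. It does not tell how large that norm is, or whether the approximation has the correct signs. Interlacing and related identities for the two spectra are studied in \cite{vm,nn}. Fasino and Tudisco \cite{ft1,ft2} treat the simplicity of the leading modularity eigenvalue and the nodal domains of its eigenvector.

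There is also a literature on the signs of adjacency eigenvectors of the random graph $G(n,p)$, beginning with Dekel, Lee and Linial \cite{dll}. Nguyen, Tao and Vu \cite{ntv} and Lopatto and Luh \cite{ll} show that these eigenvectors typically have no zero entries. Huang and Rudelson \cite{hr} show that the two nodal domains have about the same size. He, Huang and Wang \cite{hhw} prove that the extreme nontrivial eigenvectors are asymptotically Gaussian in directions orthogonal to the constant vector. To our knowledge, no earlier result compares the unnormalized adjacency and modularity partitions of these graphs vertex by vertex.

The main contribution of this paper is such a comparison, given in \thmref{main}. For $n^{-1/3+\epsilon}\le p\le1/2$, with probability tending to one, the two-term approximation of Jiang and Meyer gives exactly the modularity partition. So does cutting the second adjacency eigenvector at the mean of its entries. The exponent $1/3$ is sharp: for $n^{-1/2}\le p\le n^{-1/3-\epsilon}$, both rules misplace $n^{-1/3+o(1)}/p$ vertices. The number of terms is also sharp, since one term fails with probability bounded away from zero. A second contribution is an a priori bound on the $k$-term error for arbitrary graphs, with a matching family of examples.

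\sref{sec2} fixes the notation. \sref{sec3} contains the bound for arbitrary graphs. The two clusterings are compared in \sref{sec4}. \sref{sec5} gives examples, and \sref{sec6} concludes.

\section{Preliminaries}\label{sec2}
Let $G$ be a connected simple graph with $n$ vertices, $m$ edges and adjacency matrix $\mb A$. We write $\mb e$ for the vector of ones, $\eh=\mb e/\sqrt n$, $\mb J=\mb e\mb e^T$ and $\mb d=\mb A\mb e$. The modularity matrix is
$$\mb M=\mb A-\frac{\mb d\mb d^T}{2m},$$
and $\mb M\mb e=\mb 0$. Let $\sigma_1>\sigma_2\ge\dots\ge\sigma_n$ be the eigenvalues of $\mb A$, with orthonormal eigenvectors $\mb u_i$. Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\mb M$, and let $\mb m_1$ be a unit eigenvector for $\beta_1$. Put
$$c_i=\mb u_i^T\mb e,\qquad \gamma_i=\mb u_i^T\mb m_1,$$
and choose the sign of $\mb m_1$ so that $\gamma_2\ge0$. The $j$th entry of a vector $\mb z$ is $\mb z(j)$, and $\|\cdot\|$ is the Euclidean or operator norm.

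The \emph{$k$-term approximation} of \cite{jm} keeps the $k$ terms of $\mb m_1=\sum_i\gamma_i\mb u_i$ with the largest $|\gamma_i|$. Its distance from $\mb m_1$ is denoted by $E_k$. The number of vertices at which its sign differs from that of $\mb m_1$ is denoted by $N_k$.

In $G(n,p)$ each edge is present independently with probability $p$. An event holds \emph{with high probability} if its probability tends to one, and it is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. In our range of $p$, disconnectedness is negligible. We write $X\prec Y$ or $X=\Op(Y)$ if $\{|X|>n^\epsilon Y\}$ is negligible for every $\epsilon>0$, uniformly in all indices. A bound ``on'' an event means the bound for $X$ times the indicator of that event. Finally, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $\Rightarrow$ denotes convergence in distribution.

\section{Approximating the Dominant Eigenvector of the Modularity Matrix}\label{sec3}
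We first recall the expansion of \cite{bns,jm} in the form needed later, with a short proof.

\begin{lemma}\label{expand}
Suppose $\sigma_2>\max(\sigma_3,0)$ and $c_2\ne0$. Then $\beta_1$ is simple, $\sigma_2<\beta_1<\sigma_1$, and
\begin{equation}\label{secular}
\sum_{i}\frac{\sigma_ic_i^2}{\beta_1-\sigma_i}=0,\qquad
\mb m_1\ \text{is a multiple of}\ \sum_i\frac{\sigma_ic_i}{\beta_1-\sigma_i}\mb u_i .
\end{equation}
\end{lemma}
\begin{proof}
Since $c_1\neq0$ by the Perron--Frobenius theorem, $\sum_i\sigma_ic_i^2/(t-\sigma_i)$ runs from $+\infty$ to $-\infty$ on $(\sigma_2,\sigma_1)$. Let $\beta$ be a zero and $\mb z=(\beta\mb I-\mb A)^{-1}\mb d$. Then $\mb e^T\mb z=0$, so $\mb d^T\mb z=\mb e^T(\beta\mb z-\mb d)=-2m$ and $\mb M\mb z=\mb A\mb z+\mb d=\beta\mb z$. Interlacing gives $\beta_2\le\sigma_2$, so $\beta=\beta_1$ is simple. \qed
\end{proof}

The next theorem bounds the error without knowledge of the coefficients. It does not need the assumptions $\beta_1\ne\sigma_1$ and $\beta_1\ne\sigma_2$ of \cite{jm}.

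\begin{theorem}\label{allgraphs}
If $\beta_1>0$, then for every $k\ge1$,
$$E_k\le\frac{\sqrt{2m+n(\sigma_1-\beta_1)}}{2\beta_1\sqrt k}\le\frac1{\beta_1}\sqrt{\frac{n\sigma_1}{2k}}.$$
\end{theorem}
\begin{proof}
Let $\alpha=\mb d^T\mb m_1/(2m)$. The eigenvalue equation gives
$$\beta_1\mb m_1=\mb A(\mb m_1-\alpha\mb e),\qquad 2m\alpha^2=\mb m_1^T\mb A\mb m_1-\beta_1\le\sigma_1-\beta_1 .$$
Also $\mb m_1\perp\mb e$ and $\sum_i\sigma_i^2=2m$. By the Cauchy--Schwarz inequality,
$$\ell:=\sum_i|\gamma_i|\le\frac{\sqrt{2m(1+n\alpha^2)}}{\beta_1}\le\frac{\sqrt{2m+n(\sigma_1-\beta_1)}}{\beta_1}.$$
We finish with the usual estimate of sparse approximation \cite{fr}. If the $k$ largest $|\gamma_i|$ have sum $h$, each of the others is at most $h/k$. Hence $E_k^2\le h(\ell-h)/k\le\ell^2/(4k)$. The second inequality follows from $2m\le n\sigma_1$. \qed
\end{proof}

\sref{sec5} shows that the rate $k^{-1/2}$ cannot be improved. For typical graphs, however, much more is true.

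\section{Unnormalized Adjacency and Modularity Clustering}\label{sec4}
Throughout this section $G=G(n,p)$ with $n^{-1/2}\le p\le1/2$, and
$$\rho=\sqrt{\frac{1-p}{p}},\qquad \Lambda=\frac{1-p}{p\,n^{1/3}} .$$
We state the theorem first and then develop the lemmas for its proof.

\begin{theorem}\label{main}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] We have $nE_1/\rho\Rightarrow|Z|$. With high probability, the two largest $|\gamma_i|$ are $|\gamma_2|$ and $|\gamma_1|$ in this order, $nE_2\ge n^{-\epsilon}\Lambda$, and $nE_k\le n^{\epsilon}\Lambda k^{-1/6}$ for all $k\ge2$.
\item[(b)] With high probability,
$$\lfloor n^{-\epsilon}\Lambda\rfloor\le N_2\le n^{\epsilon}\Lambda .$$
The same bounds hold if the two-term approximation is replaced by the centered vector $\mb u_2-(c_2/n)\mb e$.
\item[(c)] If $p$ is fixed, $N_1$ converges in distribution to a Poisson variable with random mean $\rho|Z|/\sqrt{2\pi}$. If $p\to0$, then $N_1/\rho\Rightarrow|Z|/\sqrt{2\pi}$.
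\end{enumerate}
\end{theorem}

Since $N_2$ is an integer, part (b) has the following consequence.

\begin{corollary}\label{threshold}
If $n^{-1/3+\epsilon}\le p\le1/2$, then with high probability $\mb m_1$, its two-term approximation and $\mb u_2-(c_2/n)\mb e$ have the same sign at every vertex. If $n^{-1/2}\le p\le n^{-1/3-\epsilon}$, then with high probability each of the last two vectors differs in sign from $\mb m_1$ at some vertex.
\end{corollary}

The vertices that change sides are those where $\mb u_2$ is far smaller than its typical size $n^{-1/2}$. We count them by deleting a few vertices, writing the corresponding entries as sums of independent variables, and proving a local limit theorem for these sums.

\subsection{Known Estimates}
Put $s=\sqrt{np(1-p)}$ and $f=np/s$. Then
$$s\le f\le2s,\qquad n^{1/4}\le f\le n^{1/2},\qquad \rho=\frac{\sqrt n}{f},\qquad\Lambda=\frac{n^{2/3}}{f^2}\le n^{-1/12}\rho .$$
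Write
$$\mb B=\frac{\mb A+p\mb I}{s}=\mb H+f\eh\eh^T,\qquad \lambda_i=\frac{\sigma_i+p}{s},\qquad \xi_i=fc_i .$$
The matrix $\mb H$ has zero diagonal, and its entries above the diagonal are independent and centered with variance $1/n$. Let $\omega_1\ge\dots\ge\omega_n$ be its eigenvalues, with orthonormal eigenvectors $\boldsymbol\phi_i$. We use the following results, in which $\mb a$ and $\mb b$ are deterministic unit vectors.

\begin{description}
\item[(K1)] \cite[Section 2]{ls} There are a deterministic $L=2+O(f^{-2})$ and a deterministic probability measure $\mu$ on $[-L,L]$, with density of order $\sqrt{L-|x|}$, such that $\|\mb H\|\le L+\Op(n^{-2/3})$ and each interval $I\subset(-3,3)$ contains $n\mu(I)+\Op(1+n|I|f^{-2})$ eigenvalues of $\mb H$.

\item[(K2)] \cite[Theorem 1.4, Corollary 1.5]{hhw} We have $\mb a^T\boldsymbol\phi_i\prec n^{-1/2}$. At $\zeta=L+\mathrm in^{-2/3}$,
$$\mb a^T(\mb H-\zeta\mb I)^{-1}\mb b=m_{sc}(\zeta)\,\mb a^T\mb b+\Op(n^{-1/9}+f^{-1/3}),$$
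where $m_{sc}$ is the Stieltjes transform of the semicircle law. Note that $m_{sc}(\zeta)=-1+O(n^{-1/4})$.

\item[(K3)] \cite{ekyy}, \cite[Corollaries 1.5 and 2.5, Proposition 2.6]{hhw} We have $\lambda_1=f+\Op(f^{-1})$, $\|\mb u_i\|_\infty\prec n^{-1/2}$ for all $i$, and $\xi_i\prec1$ for $i\ge2$. In particular $c_1^2=n(1+\Op(f^{-2}))$.

\item[(K4)] \cite[Theorems 1.2 and 1.8]{hhw} Fix $i\ge2$. If $\mb a\perp\mb e$, then $\sqrt n\,|\mb a^T\mb u_i|\Rightarrow|Z|$. The gap $n^{2/3}(\lambda_i-\lambda_{i+1})$ has the same limit law as the $(i-1)$st edge gap of the Gaussian orthogonal ensemble, which is a law on $(0,\infty)$.

\item[(K5)] \cite[Lemma 3.8]{ekyy} Let $\mb Y$ be an $(n-r)\times r$ off-diagonal block of $\mb H$, with $r$ fixed. If $\mb w$ and $\mb K$ are independent of $\mb Y$, then
$$\|\mb Y^T\mb w\|\prec\frac{\|\mb w\|}{\sqrt n}+\frac{\|\mb w\|_\infty}{f},\qquad
\Big\|\mb Y^T\mb K\mb Y-\frac{\operatorname{tr}\mb K}{n}\mb I\Big\|\prec\frac{\|\mb K\|_F}{n}+\frac{\max|\mb K_{ij}|}{f}.$$
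\end{description}
The entries in \cite[Definition 1.1]{hhw} need not be identically distributed. Thus (K3) and (K4) also hold when $\mb H$ is replaced by $\mb S\mb H\mb S$, for a deterministic diagonal matrix $\mb S$ of signs.

\begin{lemma}\label{sums}
Let $(\nu_i)$ be the list $(\omega_i)_{i\ge1}$ or the list $(\lambda_i)_{i\ge2}$. Then $\nu_i-L\prec n^{-2/3}$ for each fixed $i$. Let $t$ be a real random variable with $t-L\prec n^{-2/3}$, let $n^{-5/6}\le\Delta\le n^{-2/3}$, and let $\sum'$ omit at most one index. On the event that $|t-\nu_i|\ge\Delta$ for all remaining $i$,
$$\sum\nolimits'\frac1{|t-\nu_i|^{2}}\prec\Delta^{-2},\qquad \sum\nolimits'\frac1{|t-\nu_i|}\prec n,\qquad \frac1n\sum\nolimits'\frac1{t-\nu_i}=1+\Op(n^{-1/12}).$$
For the first list we also have
$$\sum\nolimits'\frac{(\mb a^T\boldsymbol\phi_i)(\mb b^T\boldsymbol\phi_i)}{t-\omega_i}=\mb a^T\mb b+\Op(n^{-1/12}).$$
\end{lemma}
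\begin{proof}
By (K1) and the interlacing $\omega_{i+1}\le\lambda_{i+1}\le\omega_i$, the first claim holds and
\begin{equation}\label{count}
\#\{i:|t-\nu_i|\le x\}\prec1+nx^{3/2}
\end{equation}
simultaneously for all $x>0$. Summing over dyadic $x$ gives the first two bounds, and likewise $\sum_i|\zeta-\nu_i|^{-2}\prec n^{4/3}$. By the Cauchy--Schwarz inequality,
$$\sum\nolimits'\Big|\frac1{t-\nu_i}-\frac1{\zeta-\nu_i}\Big|\prec n^{-2/3}\Delta^{-1}n^{2/3}\le n^{5/6}.$$
In the last two sums of the lemma the weights are $\Op(1/n)$. We may therefore replace $t$ by $\zeta$ and restore the omitted term, at a cost $\Op(n^{-1/6})$. Now apply (K2). For the unweighted sum, average (K2) over the coordinate vectors; by interlacing, the values for the two lists differ by $O(n^{-1/3})$. \qed
\end{proof}

\subsection{Coefficients of the Constant Vector}
The coefficients in \eref{secular} depend on the direction $\mb e$, which (K4) excludes. We reach this direction by changing signs. The proof uses the sticking of eigenvalues under a rank-one perturbation, as in \cite{ky}.

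\begin{lemma}\label{coef}
We have $\|\mb e-c_1\mb u_1\|_\infty\prec f^{-1}$, $|\xi_2|\Rightarrow|Z|$ and $|\xi_3|\Rightarrow|Z|$.
\end{lemma}
\begin{proof}
The first bound is of the kind proved in \cite{ekyy}. The vector $\mb g=\mb e-c_1\mb u_1$ satisfies $\mb e^T\mb g=\|\mb g\|^2\prec n/f^2$. From $(\lambda_1\mb I-\mb B)\mb g=(\lambda_1\mb I-\mb B)\mb e$ we get
$$\lambda_1\mb g=\mb H\mb g+\mb w,\qquad \mb w=(\lambda_1-f+f\|\mb g\|^2/n)\mb e-\mb H\mb e,$$
and $\|\mb w\|_\infty\prec1$ by (K3) and (K5). Hence $\lambda_1^2\mb g=\mb H^2\mb g+\mb H\mb w+\lambda_1\mb w$. The rows of $\mb H$ have $\ell^1$ norm $\Op(f)$, so the entries of the right side are $\Op(\sqrt n/f+f)=\Op(f)$. This proves the first bound.

Choose a diagonal sign matrix $\mb S$ with $|\operatorname{tr}\mb S|\le1$, and let $\mb a$ be $\eh$ or $\mb S\eh$. For $l\le3$, let $(\lambda,\mb z)$ be the $(l+1)$st eigenpair of $\mb H+f\mb a\mb a^T$. Outside a negligible event,
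\begin{equation}\label{stick}
0\le\omega_l-\lambda\le2n^{-5/6}.
\end{equation}
Indeed, this follows from interlacing if $\omega_l-\omega_{l+1}\le2n^{-5/6}$. Otherwise \lref{sums} applies at $t=\omega_l-n^{-5/6}$ and gives
$$\frac{\det(t\mb I-\mb H-f\mb a\mb a^T)}{\det(t\mb I-\mb H)}=1-f\mb a^T(t\mb I-\mb H)^{-1}\mb a<0 .$$
The perturbed matrix then has one more eigenvalue above $t$ than $\mb H$ has, so $\lambda>t$.

By \eref{stick} for $\mb a=\eh$ and (K4), with high probability both $\omega_1-\omega_2$ and $\omega_2-\omega_3$ exceed $n^{-2/3}/\log n$. We work on this event and take $l\le2$. Put $\xi=f\sqrt n\,\mb a^T\mb z$, which is $\Op(1)$ by (K3). Since $(\lambda\mb I-\mb H)\mb z=\xi n^{-1/2}\mb a$,
$$\mb z=\kappa\boldsymbol\phi_l+\frac{\xi}{\sqrt n}\sum_{i\ne l}\frac{\mb a^T\boldsymbol\phi_i}{\lambda-\omega_i}\boldsymbol\phi_i$$
for some $\kappa$. By \lref{sums} the second term has norm $\Op(n^{-1/3})$, so $|\kappa|=1-\Op(n^{-2/3})$. The same lemma gives
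$$\mb e^T\mb z=\pm\mb e^T\boldsymbol\phi_l+\xi\,\eh^T\mb a+\Op(n^{-1/12}).$$

First take $\mb a=\mb S\eh$, so that $|\eh^T\mb a|\le1/n$. Here $\mb S\mb z$ is the $(l+1)$st eigenvector of $\mb S\mb H\mb S+f\eh\eh^T$, and $\mb e^T\mb z=\sqrt n\,\mb a^T\mb S\mb z$. As $\mb a$ is within $O(1/n)$ of a unit vector orthogonal to $\mb e$, (K4) gives $|\mb e^T\mb z|\Rightarrow|Z|$. Hence $|\mb e^T\boldsymbol\phi_l|\Rightarrow|Z|$. Next take $\mb a=\eh$. Then $\xi=\xi_{l+1}$ and $\mb e^T\mb z\prec f^{-1}$, so $|\xi_{l+1}|=|\mb e^T\boldsymbol\phi_l|+\Op(n^{-1/12})$. \qed
\end{proof}

For a fixed $c>0$ define the events
\begin{align*}
\mathcal G_c&=\{\lambda_2-\lambda_3\ge cn^{-2/3}/\log n\},\\
\mathcal F&=\{|\xi_2|,|\xi_3|\ge1/\log n,\ \ \lambda_2-\lambda_3\le n^{-2/3}\log n\}.
\end{align*}
Both hold with high probability, by (K4) and \lref{coef}. On $\mathcal G_c$ put
$$\mb y=\sum_{i\ne2}\frac{\xi_i}{\lambda_2-\lambda_i}\mb u_i,\qquad \theta=\sqrt n\,c_2=\rho\xi_2,$$
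$$X_j=n^{3/2}\mb u_2(j),\qquad Q_j=n^{-1/6}\xi_2\,\mb y(j).$$
The term $i=1$ of $\mb y$ has entries $\Op(1)$. Thus (K3) and \lref{sums} give, on $\mathcal G_c$,
\begin{equation}\label{ycrude}
\|\mb y\|\prec n^{2/3},\qquad\|\mb y\|_\infty\prec n^{1/2}.
\end{equation}

\subsection{Deleting a Few Vertices}
Comparison with a principal submatrix is also the approach taken to eigenvector signs in \cite{hr}. Here we need errors proportional to the entries themselves. Fix $r$, let $T=\{1,\dots,r\}$ with complement $\bar T$, and write
$$\mb B=\begin{pmatrix}\mb B_T&\mb C^T\\ \mb C&\mb B'\end{pmatrix},\qquad \mb C=\mb Y+\frac fn\,\mb e_{\bar T}\mb e_T^T .$$
The columns $\mb Y_j$ of $\mb Y$ are independent of each other and of $\mb B'$, and $\|\mb B_T\|=O(1/f)$. A prime marks an object defined from $\mb B'$, such as $\lambda_i'$, $\mb u_i'$, $\xi_i'$, $\theta'$, $\mb y'$, $\mathcal G_c'$ or $\mathcal F'$. Our estimates apply to these objects, because replacing $n$ by $n-r$ changes the normalizations and the lower bound on $p$ only by factors $1+O(1/n)$. For $j\in T$ define
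$$\chi=\lambda_2'-\frac1n\sum_{i\ge3}\frac1{\lambda_2'-\lambda_i'},\qquad
\tilde X_j=\frac{n^{3/2}\,\mb C_j^T\mb u_2'}{\chi},\qquad
\tilde Q_j=\frac{n^{-1/6}\xi_2'\,\mb Y_j^T\mb y'}{\chi}.$$
By \lref{sums}, $\chi=1+\Op(n^{-1/12})$ on $\mathcal G_c'$.

\begin{lemma}\label{minor}
Up to a negligible event, $\mathcal G'_{2c}\subset\mathcal G_c\subset\mathcal G'_{c/2}$. On $\mathcal G_c$ we have $\|\mb y\|_\infty\prec n^{1/6}$ and, for a suitable choice of the sign of $\mb u_2$,
$$\|X_T-\tilde X_T\|+|\theta-\theta'|\prec(n^{-1/3}+f^{-1})\|X_T\|,$$
$$\|Q_T-\tilde Q_T\|\prec n^{-1/6}+|\xi_2-\xi_2'| .$$
\end{lemma}
\begin{proof}
We have $\mb C^T\mb u_i'=\mb Y^T\mb u_i'+(\xi_i'/n)\mb e_T$. By (K3) and (K5), this is $\Op(n^{-1/2})$ for $i\ge2$ and $\Op(1)$ for $i=1$. If $\mb K=\sum_{i\ge2}k_i\mb u_i'\mb u_i'^T$ is determined by $\mb B'$, its entries are $\Op(n^{-1}\sum|k_i|)$, so (K5) gives
\begin{equation}\label{quad}
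\Big\|\mb C^T\mb K\mb C-\frac{\sum k_i}{n}\mb I\Big\|\prec\frac{(\sum k_i^2)^{1/2}}{n}+\frac{\sum|k_i|}{nf}.
\end{equation}

\emph{Eigenvalues.} Let $l\in\{2,3\}$ and $t=\lambda_l'+n^{-5/6}$. Take $k_i=1/(t-\lambda_i')$ for $i\ge l$ and $k_i=0$ otherwise. By \eref{quad} and \lref{sums},
$$t\mb I-\mb B_T-\mb C^T\mb K\mb C=\mb I+\Op(n^{-1/12}).$$
This is the Schur complement for the quadratic form of $t\mb I-\mb B$ on $\mathbb R^T\oplus\operatorname{span}\{\mb u_i':i\ge l\}$. The form is therefore positive on a subspace of codimension $l-1$. By the Courant--Fischer theorem and interlacing, $\lambda_l'\le\lambda_l\le\lambda_l'+n^{-5/6}$ outside a negligible event. The inclusions follow.

From now on we work on $\mathcal G_c$. Put $\delta=\lambda_2'-\lambda_2$, $\mb u=\mb u_2$, $\mb v=\mb u_2'$ and
$$\mb R=\sum_{i\ne2}\frac{\mb u_i'\mb u_i'^T}{\lambda_2'-\lambda_i'},\qquad \boldsymbol\Gamma=\lambda_2'\mb I-\mb B_T-\mb C^T\mb R\mb C .$$
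The preceding bounds and \lref{sums} give
$$\delta\prec n^{-5/6},\quad\|\mb R\|\prec n^{2/3},\quad\|\mb R\mb C\|\prec n^{1/6},\quad\|\boldsymbol\Gamma-\chi\mb I\|\prec n^{-1/3}+f^{-1}.$$
Whenever $(\lambda_2'\mb I-\mb B)\mb z=\mb w$, block elimination gives
\begin{equation}\label{block}
\begin{split}
\mb z_{\bar T}&=(\mb v^T\mb z_{\bar T})\mb v+\mb R(\mb w_{\bar T}+\mb C\mb z_T),\\
\boldsymbol\Gamma\mb z_T&=\mb w_T+\mb C^T\mb R\mb w_{\bar T}+(\mb v^T\mb z_{\bar T})\mb C^T\mb v .
\end{split}
\end{equation}

\emph{The vector $\mb u$.} Take $\mb z=\mb u$ and $\mb w=\delta\mb u$, with the sign chosen so that $\kappa=\mb v^T\mb u_{\bar T}\ge0$. Since $\mb R\mb v=\mb 0$ and $\delta\|\mb R\|\prec n^{-1/6}$, the first identity gives $\|\mb u_{\bar T}-\kappa\mb v\|\prec n^{1/6}\|\mb u_T\|$. Using $\|\mb u_T\|\prec n^{-1/2}$, we obtain
$$1-\kappa\prec n^{1/3}\|\mb u_T\|^2\prec n^{-2/3},\qquad \|\mb u-(\mb 0,\mb v)\|\prec n^{1/6}\|\mb u_T\|\prec n^{-1/3}.$$
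The second identity becomes $\boldsymbol\Gamma\mb u_T=\kappa\mb C^T\mb v+\Op(n^{-1/2}\|\mb u_T\|)$, which proves the bound for $X_T-\tilde X_T$. Moreover $|\theta-\theta'|\le n\|\mb u-(\mb 0,\mb v)\|\prec n^{-1/3}\|X_T\|$.

\emph{The vector $\mb y$.} Take $\mb z=\mb y$ and $\mb w=f\mb e-\xi_2\mb u+\delta\mb y$. Because $\mb y\perp\mb u$, we have $\mb v^T\mb y_{\bar T}\prec n^{-1/3}\|\mb y\|\prec n^{1/3}$. Also $\|\mb C^T\mb R\mb u_{\bar T}\|\prec n^{-1/6}$ and $\|\delta\mb C^T\mb R\mb y_{\bar T}\|\prec1$. Since $f\mb R\mb e_{\bar T}=\mb y'$, \eref{block} gives
$$\boldsymbol\Gamma\mb y_T=\mb Y^T\mb y'+\Big(f+\frac1n\sum_{i\ne2}\frac{\xi_i'^2}{\lambda_2'-\lambda_i'}\Big)\mb e_T+\Op(1).$$
In the parentheses, the index $i=1$ contributes $-f+\Op(1)$ by (K3), and the other indices together contribute $\Op(1)$. Therefore
\begin{equation}\label{yT}
\boldsymbol\Gamma\mb y_T=\mb Y^T\mb y'+\Op(1),\qquad\|\mb y_T\|\prec n^{1/6}+\|\mb y'\|_\infty/f,
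\end{equation}
where the last bound is (K5). With \eref{ycrude} and symmetry in the vertices, this gives $\|\mb y\|_\infty\prec n^{1/4}$ on $\mathcal G_c$, for every $c$. The same bound then holds for $\mb y'$, and a second use of \eref{yT} gives $\|\mb y\|_\infty\prec n^{1/6}$. Consequently $\chi\mb y_T=\mb Y^T\mb y'+\Op(1)$, which proves the bound for $Q_T-\tilde Q_T$. \qed
\end{proof}

\subsection{A Local Limit Theorem}
Let $\dist(\mb z)$ be the Euclidean distance from $\mb z$ to the integer lattice. If $\mb b$ has independent Bernoulli$(p)$ entries, the inequality $1-\cos2\pi x\ge8\dist(x)^2$ gives
\begin{equation}\label{char}
|\mathbb E\exp(2\pi\mathrm i\,\mb b^T\mb z)|\le\exp(-4p\dist(\mb z)^2).
\end{equation}
We need to know that multiples of $\mb u_2$ stay away from the lattice. The argument follows the least common denominator method of \cite{rv,versh}, whose relatives are applied to eigenvectors in \cite{ntv,ll}. In this subsection $c$ and $C$ denote positive constants.

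\begin{lemma}\label{lattice}
Outside a negligible event, $\mb v=\mb u_2$ satisfies
\begin{equation}\label{lcd}
\dist(t\mb v)\ge\min(t,n^{1/3})\qquad(0\le t\le n^2).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\|\mb v\|_\infty\le n^{-0.49}$, $\|\mb A-p\mb J\|\le3s$ and $|\sigma_2|\le3s$. Then $\dist(t\mb v)=t$ for $0\le t\le n^{0.49}/2$. If \eref{lcd} fails, let $t_0\le n^2$ be the least $t\ge n^{0.49}/2$ with $\dist(t\mb v)\le n^{1/3}$. Choose $\mb z\in\mathbb Z^n$ with $\|\mb z-t_0\mb v\|\le n^{1/3}$, and a power of two $D$ with $D\le t_0<2D$. Since \eref{lcd} holds on $[0,t_0]$, the triangle inequality gives
\begin{equation}\label{adm}
\|\mb z\|\le3D,\qquad\dist(\alpha\mb z)\ge\tfrac12\min(\alpha D,n^{1/3})\quad(0\le\alpha\le\tfrac12).
\end{equation}
The vector $(\mb A-\sigma_2\mb I)\mb z$ differs from $(\mb A-p\mb J-\sigma_2\mb I)(\mb z-t_0\mb v)$ by a multiple of $\mb e$ with coefficient at most $n$ in absolute value. After rounding, there are $\sigma,b\in n^{-3}\mathbb Z\cap[-n,n]$ such that
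\begin{equation}\label{resid}
\|\mb A\mb z-\sigma\mb z-b\mb e\|\le7sn^{1/3}.
\end{equation}
At most $0.01n$ entries of this residual exceed $h=70\sqrt p\,n^{1/3}$ in absolute value.

Now fix $D$, $\sigma$, $b$ and an integer vector $\mb z$ satisfying \eref{adm}. We bound the probability of \eref{resid}. Let $I$ contain each index independently with probability $0.01$. Then
$$\mathbb E_I\exp(-4p\dist(\alpha\mb z_I)^2)\le\exp(-cp\dist(\alpha\mb z)^2).$$
By Markov's inequality, \eref{adm} and $pn^{2/3}\ge n^{1/6}$, there is a deterministic set $I$ with $|I|\le0.03n$ and
$$h\int_{-1/h}^{1/h}\exp(-4p\dist(\alpha\mb z_I)^2)\,d\alpha\le\frac{Ch}{\sqrt p\,D}+Ce^{-cn^{1/6}}\le\frac{C'n^{1/3}}{D}.$$
By Esseen's concentration inequality \cite{esseen} and \eref{char}, $\mb b_I^T\mb z_I$ lies in any given interval of length $2h$ with probability at most $Cn^{1/3}/D$.

Condition on all edges except those between $I$ and its complement. The entries of the residual outside $I$ are then independent, and at least $0.96n$ of them must lie in $[-h,h]$. So \eref{resid} has probability at most $2^n(Cn^{1/3}/D)^{0.96n}$. The number of choices of $\mb z$ is at most $(C+CD/\sqrt n)^n\le(C'Dn^{-0.49})^n$. As $D\le n^2$, the product of these bounds is at most
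$$(CD^{0.04}n^{0.32-0.49})^n\le(Cn^{-0.09})^n .$$
There are only polynomially many choices of $D$, $\sigma$ and $b$. \qed
\end{proof}

\begin{lemma}\label{llt}
Let $\mb v$ and $\mb g$ be deterministic orthonormal vectors with entries at most $n^{-0.49}$ in absolute value, and suppose $\mb v$ satisfies \eref{lcd}. With $\mb b$ as in \eref{char}, put
$$U=\frac{(\mb b-p\mb e)^T\mb v}{\sqrt{p(1-p)}},\qquad V=\frac{(\mb b-p\mb e)^T\mb g}{\sqrt{p(1-p)}} .$$
Uniformly over such vectors, intervals $I\subset[-n^{2/3},n^{2/3}]$ and $x\in(-\infty,\infty]$,
$$n\,\mathbb P(nU\in I,\ V\le x)=\frac{|I|}{\sqrt{2\pi}}\Phi(x)+o(1+|I|).$$
For $x=\infty$ the vector $\mb g$ is not needed.
\end{lemma}
\begin{proof}
We use the Fourier method of Stone \cite{stone}. Let $\varphi(t,t')=\mathbb Ee^{\mathrm i(tU+t'V)}$ and fix $t'$ and $K$. Since $n^{-0.49}/\sqrt p\to0$, Lindeberg's theorem gives $\varphi(t,t')\to e^{-(t^2+t'^2)/2}$. For $|t|\le Kn$, \eref{char}, \eref{lcd} and the triangle inequality give
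$$|\varphi(t,t')|\le C_{t'}\exp(-c\min(t^2,n^{1/6})).$$
Let $\psi\ge0$ be continuous and integrable, with Fourier transform $\hat\psi$ supported in $[-K,K]$. For $|w|\le n^{2/3}$, Fourier inversion and dominated convergence yield
$$n\,\mathbb E\big[\psi(nU-w)e^{\mathrm it'V}\big]=\frac1{2\pi}\int\hat\psi(t/n)e^{-\mathrm itw/n}\varphi(t,t')\,dt\longrightarrow\frac{\int\psi}{\sqrt{2\pi}}\,e^{-t'^2/2}.$$
By L\'evy's continuity theorem, $n\mathbb E[\psi(nU-w)\mb 1_{V\le x}]\to\Phi(x)\int\psi/\sqrt{2\pi}$ uniformly in $x$.

The indicator of a bounded interval lies between two continuous integrable functions $\psi_-\le\psi_+$ with compactly supported transforms and arbitrarily close integrals \cite{vaaler}. Applying the limit to $\psi_+$ and $\psi_+-\psi_-$ proves the lemma for intervals of any fixed length. The convergence is uniform because the sequences $\mb v$, $\mb g$ and $w$ were arbitrary. A general interval is handled by cutting it into pieces of a small fixed length. \qed
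\end{proof}

\subsection{Proof of \thmref{main}}
We may assume $\epsilon<1/13$.

\paragraph{The coefficients.} Work on $\mathcal G_1\cap\mathcal F$, where \lref{expand} applies outside a negligible event. By \eref{secular},
$$\tau:=\frac{\sigma_2c_2^2}{\beta_1-\sigma_2}=\frac{\sigma_1c_1^2}{\sigma_1-\beta_1}-\sum_{i\ge3}\frac{\sigma_ic_i^2}{\beta_1-\sigma_i}.$$
Since $\beta_1>\sigma_2$, the last sum is $\Op(n/f^2)$ by (K3) and \lref{sums}. Thus $\tau\ge n/2$ outside a negligible event, and in turn
$$\frac{\beta_1-\sigma_2}{s}\prec n^{-3/2},\qquad\frac{\beta_1}{s}=2+\Op(n^{-1/2}),\qquad\tau=n\big(1+\Op(f^{-1})\big).$$
The expansion reads
\begin{equation}\label{three}
\frac{\mb m_1}{\gamma_2}=\mb u_2-\frac{c_2\sigma_1}{\tau(\sigma_1-\beta_1)}c_1\mb u_1+\frac{\xi_2}{\tau f^2}\mb q,\qquad
\mb q=\sum_{i\ge3}\frac{\sigma_i\xi_i}{\beta_1-\sigma_i}\mb u_i .
\end{equation}
On $\mathcal G_1$, \eref{count} gives $(\lambda_2-\lambda_i)^{-1}\prec(n/i)^{2/3}$ for $i\ge3$. Hence, outside a negligible event,
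$$\Big|\frac{\gamma_1}{\gamma_2}\Big|=(1+o(1))\frac{\rho|\xi_2|}{n},\qquad
\Big|\frac{\gamma_3}{\gamma_2}\Big|\ge\frac{\Lambda}{n\log^3n},\qquad
\frac{\gamma_i}{\gamma_2}\prec\frac{\Lambda}{n\,i^{2/3}}\quad(i\ge3).$$
Since $\Lambda\le n^{-1/12}\rho$, $\sum_{i>k}i^{-4/3}\le3k^{-1/3}$ and $|\xi_2|\Rightarrow|Z|$, part (a) follows.

\paragraph{The entries.} We have
$$\mb q=\beta_1\sum_{i\ge3}\frac{\xi_i}{\beta_1-\sigma_i}\mb u_i-f(\mb e-c_1\mb u_1)+\xi_2\mb u_2 .$$
Replacing $\beta_1$ by $\sigma_2$ in the denominators changes this vector by $\Op(n^{-3/2}n^{4/3})$ in norm. By \lref{coef} and \eref{ycrude}, it follows that $\|\mb q-2\mb y\|_\infty\prec1$. Put $W_j=X_j-\theta$, which is $n^{3/2}$ times the $j$th entry of $\mb u_2-(c_2/n)\mb e$. Let $\hat{\mb m}_1=\gamma_1\mb u_1+\gamma_2\mb u_2$. As $\rho/f=n^{-1/6}\Lambda$, \eref{three} and Lemmas~\ref{coef} and~\ref{minor} give $Q_j\prec1$ and
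\begin{equation}\label{entries}
\begin{split}
n^{3/2}\hat{\mb m}_1(j)/\gamma_2&=W_j+\Op(n^{-1/6}\Lambda),\\
n^{3/2}\mb m_1(j)/\gamma_2&=W_j+2\Lambda Q_j+\Op(n^{-1/6}\Lambda).
\end{split}
\end{equation}

\paragraph{Three counts.} Put $h_\pm=n^{\pm\epsilon/2}\Lambda$, so that $h_\pm=o(\rho)$. On $\mathcal G_1$ define
\begin{align*}
N^+&=\#\{j:\min(|X_j|,|W_j|)\le h_+\},\\
N^-&=\#\{j:h_-\le|W_j|\le2h_-,\ \operatorname{sgn}(W_j)Q_j\le-\log^{-4}n\},\\
N^*&=\#\{j:X_j\text{ lies between }0\text{ and }\theta\},
\end{align*}
and set all three to zero outside $\mathcal G_1$. By part (a) and \eref{entries}, with high probability
\begin{equation}\label{sandwich}
N^-\le N_2\le N^+,\qquad|N_1-N^*|\le N^+ .
\end{equation}
The first two inequalities also hold for the centered vector.

The three counts do not depend on the sign of $\mb u_2$. By symmetry, the $r$th factorial moment of each is $(1+o(1))n^r$ times the probability that $\mathcal G_1$ holds and all vertices of $T$ are counted. On that event $\|X_T\|\prec\rho$. By \lref{minor}, outside a negligible event we may then replace
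\begin{itemize}
\item $X_j$ and $\theta$ by $\tilde X_j$ and $\theta'$, with errors at most $\eta:=n^{-1/13}(1+\Lambda)$;
\item $Q_j$ and $\xi_2$ by $\tilde Q_j$ and $\xi_2'$, with errors at most $n^{-1/7}$.
\end{itemize}
The replacement also works in the opposite direction, since $\|X_T\|=(1+o(1))\|\tilde X_T\|$. We therefore get an upper bound on the probability by relaxing the conditions by these errors and using $\mathcal G'_{1/2}$. We get a lower bound by tightening them and using $\mathcal G'_2$. Negligible events contribute $o(1)$ even after multiplication by $n^r$.

Given $\mb B'$, the pairs $(\tilde X_j,\tilde Q_j)$, $j\in T$, are independent. Also $\chi\tilde X_j=nU+\sqrt n\,\xi_2'$, where $U$ is as in \lref{llt} with $\mb v=\mb u_2'$. By (K3) and Lemmas~\ref{lattice} and~\ref{llt}, for $\mb B'$ in $\mathcal G'_{1/2}$ outside a negligible set,
\begin{equation}\label{local}
n\,\mathbb P(\tilde X_j\in I\mid\mb B')=\frac{|I|}{\sqrt{2\pi}}+o(1+|I|)
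\end{equation}
uniformly over intervals $I\subset[-\sqrt n,\sqrt n]$.

\paragraph{Upper bound in (b).} Taking $r=1$ gives
\begin{equation}\label{first}
\mathbb EN^+=O(h_++\eta)+o(1)=O(n^{\epsilon/2}\Lambda)+o(1).
\end{equation}
Since $N^+$ is an integer, $\mathbb P(N^+>n^\epsilon\Lambda)\le\mathbb EN^+/\max(1,n^\epsilon\Lambda)\to0$.

\paragraph{Lower bound in (b).} We may assume $\Lambda\ge n^\epsilon$, as otherwise the bound is zero. Then $h_-\to\infty$ and $\eta=o(h_-)$. On $\mathcal F'$ we have $\|\mb y'\|\ge n^{2/3}/\log^2n$. Together with $\|\mb y'\|_\infty\prec n^{1/6}$ and $\mb y'\perp\mb u_2'$, this allows us to take $\mb g=\pm\mb y'/\|\mb y'\|$ in \lref{llt}.

On $\mathcal F'$ the conditional standard deviation of $\tilde Q_j$ is at least $\frac12\log^{-3}n$, so the thresholds $\log^{-4}n\pm n^{-1/7}$ are $o(1)$ standard deviations from zero. The condition on $\tilde Q_j$ therefore contributes a factor $\frac12+o(1)$ on each of the two intervals for $\tilde X_j$, which have length $(1+o(1))h_-$. The complement of $\mathcal F'$ has probability $o(1)$, and by \eref{local} it contributes $o(h_-^r)$ to the $r$th factorial moment. Hence
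$$\mathbb EN^-=(1+o(1))\frac{h_-}{\sqrt{2\pi}},\qquad\mathbb E[N^-(N^--1)]=(1+o(1))\frac{h_-^2}{2\pi}.$$
Chebyshev's inequality gives $N^-\ge h_-/3\ge n^{-\epsilon}\Lambda$ with high probability. With \eref{sandwich}, this proves (b).

\paragraph{Part (c).} By \eref{first}, $\mathbb EN^+=o(\rho)$, so it suffices to treat $N^*$. The interval between $0$ and $\theta'$ has length $\rho|\xi_2'|$, and $\eta=o(\rho)$. For fixed $K$ and $r$, \eref{local} and \lref{coef} give
$$\rho^{-r}\,\mathbb E\big[\mb 1_{|\xi_2|\le K}\,N^*(N^*-1)\cdots(N^*-r+1)\big]\longrightarrow
\mathbb E\Big[\mb 1_{|Z|\le K}\Big(\frac{|Z|}{\sqrt{2\pi}}\Big)^r\Big].$$
For fixed $p$, this identifies the factorial moments of the stated mixed Poisson law, restricted to $|Z|\le K$. If $p\to0$, then $\rho\to\infty$ and the ordinary moments of $N^*/\rho$ on $\{|\xi_2|\le K\}$ have the displayed limits. In both cases the restricted limit law is determined by its moments. Letting $K\to\infty$ proves (c). \qed

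\section{Examples}\label{sec5}
In this section we apply the results to a typical graph and to a worst-case family.

\subsection{Almost All Graphs}
For $p=1/2$, all labeled graphs on $n$ vertices are equally likely. By Corollary~\ref{threshold}, for almost every graph the modularity partition is obtained by cutting $\mb u_2$ at the mean of its entries. Ordinary adjacency clustering cuts $\mb u_2$ at zero. By \thmref{main}(c), the proportion of graphs on which it gives the modularity partition tends to
$$\mathbb E\,e^{-|Z|/\sqrt{2\pi}}=2e^{1/(4\pi)}\Big(1-\Phi\big(1/\sqrt{2\pi}\big)\Big)=0.747\ldots$$

\subsection{Graphs That Need Many Terms}
If $\beta_1\ge n/7$, \thmref{allgraphs} gives $E_k\le5/\sqrt k$. This is sharp up to the constant.

\begin{theorem}\label{sharp}
There is an absolute constant $c>0$ such that, for every $k$, there are arbitrarily large connected graphs with $\beta_1\ge n/7$ and $E_k\ge c/\sqrt k$.
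\end{theorem}
\begin{proof}
Since $E_k$ is nonincreasing, we may assume $k$ is large. Choose $N=4^h$ with $8k\le N<32k$, and let $\mb K=(\mb J_4-2\mb I)^{\otimes h}$. This symmetric sign matrix satisfies $\mb K^2=N\mb I$, $\mb K\mb e=\sqrt N\mb e$ and $|\operatorname{tr}\mb K|=N$. So its eigenvalue $\sqrt N$ has multiplicity at least $N/4\ge2k$. Take the orthogonal vectors $\mb w_1=(2,2,1)^T$, $\mb w_2=(1,-2,2)^T$ and $\mb w_3=(2,-1,-2)^T$, and put
$$\mb P=\tfrac1{20}\Big[(3\mb w_1\mb w_1^T+\mb w_2\mb w_2^T)\otimes\mb J_N+\tfrac14\mb w_3\mb w_3^T\otimes\mb K\Big].$$
The entries of $\mb P$ lie in $[1/20,17/20]$. Its positive eigenvalues are $27N/20$, $9N/20$ and $9\sqrt N/80$, with eigenvectors $\mb w_1\otimes\mb e$, $\mb w_2\otimes\mb e$ and $\mb w_3\otimes\mb e$ respectively. The first two are simple. The vector of ones equals $\frac19(5\mb w_1+\mb w_2-\mb w_3)\otimes\mb e$.

\lref{expand} and its proof apply to the weighted graph $\mb P$. For $b=\beta_1/\sigma_2\in(1,3)$, \eref{secular} reads
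$$\frac{75}{b-3}+\frac1{b-1}=O(N^{-1/2}),$$
so $b\to39/38$. By the expansion in \eref{secular}, the component of $\mb m_1$ along $\mb w_3\otimes\mb e$ has length of order $N^{-1/2}$. Choose an orthonormal basis of the third eigenspace whose members have equal inner products with $\mb w_3\otimes\mb e$. This gives at least $2k$ coefficients of size at least $c'/k$, for an absolute $c'>0$. An arbitrarily small perturbation of $\mb P$, diagonal in this basis, makes the corresponding eigenvalues simple and keeps the coefficients above $c'/(2k)$.

Finally, replace each index by $t$ vertices, and join vertices independently with the probabilities given by the perturbed $\mb P$. As $t\to\infty$, with high probability the graph is connected and $\|\mb A-\mb P\otimes\mb J_t\|=o(t)$. Since $\mb M=\mb A-\mb A\eh\eh^T\mb A/(\eh^T\mb A\eh)$, the two modularity matrices also differ by $o(t)$. The eigenvalues involved are separated by gaps of order $t$, so the $2k$ coefficients converge to those of $\mb P$. At least $k$ of them are omitted from any $k$-term approximation, whence $E_k\ge c/\sqrt k$. Also $n=3Nt$ and $\beta_1\ge(1-o(1))\,9Nt/20>n/7$. \qed
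\end{proof}

\section{Conclusion}\label{sec6}
The equivalence of adjacency and modularity clustering, known for the normalized matrices, holds for the unnormalized matrices of almost every graph once a second term of the expansion is included. In $G(n,p)$ the threshold for this equivalence is $p=n^{-1/3+o(1)}$. The errors of the one-term and two-term approximations have been determined both in norm and in the number of misplaced vertices, the two-term errors up to factors $n^{o(1)}$. For arbitrary graphs with $\beta_1>0$, the $k$-term error has an explicit bound of order $k^{-1/2}$, and this rate is optimal. We have not treated $p<n^{-1/2}$, nor the probability of exact agreement inside the window $p=n^{-1/3+o(1)}$.

\end{document}
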